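# One-bit Compressed Sensing: Support Recovery from Polynomial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Union free families recover the support of every $k$-sparse vector in $\mathbb R^n$ from the signs of $O(k^2\log n)$ linear measurements. For linear measurements and $n\ge k^2$, the factor $k^2$ is necessary. We study how far it can be lowered when the measurements are polynomials of degree at most $d$ and an adversary corrupts $e$ signs. For fixed $d\ge2$, $n\ge k^2$ and $k^{(d-1)/(2d-1)}\le e\le k$, we show that the optimal number of measurements is $k^{1+1/d}e^{1-1/d}$, up to a factor $O(\log n)$. In particular, $O(k^{5/3}\log n)$ quadratic forms recover every support in polynomial time while correcting $k^{1/3}\log n$ errors, and the exponent $5/3$ is optimal at this error level. Without errors, we show that quadratic schemes need $\Omega(k^{\varphi}/\log^3k)$ measurements for $n\ge k^2$, where $\varphi=1.618\ldots$ is the golden ratio. The exact error-free exponent remains open.

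## 1. Introduction

In one-bit compressed sensing (1-bit CS), a $k$-sparse signal $\boldsymbol x^*\in\mathbb R^n$ is observed through $\operatorname{sign}(A\boldsymbol x^*)$. A scheme is *universal* if the same measurements work for all signals. Gopi et al. (2013) gave universal support recovery schemes based on union free families (UFFs) and expanders, and showed that they tolerate adversarial errors. Their UFF scheme uses $O(k^2\log n)$ measurements for non-negative signals. Acharya et al. (2017) extended this bound to all signals and proved that every universal matrix yields a UFF. Thus at most a factor $O(\log k)$ can be saved with linear measurements.

Gopi et al. also observe that their approximate recovery method extends to other signal classes, such as low-rank matrices. We consider the corresponding question for support recovery. A linear measurement of the sparse rank-one matrix $\boldsymbol x^*\boldsymbol x^{*\top}$ is a quadratic form in $\boldsymbol x^*$. More generally, we observe

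$$\boldsymbol b=\big(\operatorname{sign}P_1(\boldsymbol x^*),\dots,\operatorname{sign}P_m(\boldsymbol x^*)\big),\tag{1}$$

where the $P_j$ are real polynomials of degree at most $d$, fixed in advance. The UFF scheme is still available, since it can be applied to the squared entries. We show that it is no longer optimal, and we bound the possible saving.

*Table 1. Measurements for universal support recovery with $e$ errors, for $n\ge k^2$ and fixed $d\ge2$, $r\ge1$. The first row is from Gopi et al. (2013) and Acharya et al. (2017). The other rows are proved here.*

| Degree | Errors | Upper bound | Lower bound |
|---|---|---|---|
| $1$ | $0$ | $O(k^2\log n)$ | $\Omega(k^2\log n/\log k)$ |
| $2$ | $0$ | $O(k^{5/3}\log n)$ | $\Omega(k^{\varphi}/\log^3k)$ |
| $2$ | $\lceil k^{1/3}\rceil$ | $O(k^{5/3}\log n)$ | $\Omega(k^{5/3})$ |
| $d$ | $k^{\frac{d-1}{2d-1}}\le e\le k$ | $O(k^{1+1/d}e^{1-1/d}\log n)$ | $\Omega(k^{1+1/d}e^{1-1/d})$ |
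| $2^r$ | $0$ | $O(k^{1+2/r}\log^{r+1}n)$ | $\Omega(k^{1+2^{-r}})$ |

### 1.1. Support Recovery with Errors

**Existing work:** Robust UFFs correct $\Theta(k\log n)$ errors with $O(k^2\log n)$ measurements (Gopi et al., 2013). With linear measurements, asking for less error correction does not lower the exponent of $k$.

**Our Results:** For $d\ge2$ there is a tradeoff between measurements and errors. For $n\ge k^2$, every scheme needs $\Omega(k^{1+1/d}(e+1)^{1-1/d}/d)$ measurements, even for non-negative signals (Theorem 3). For fixed $d$ and $k^{(d-1)/(2d-1)}\le e\le k$, we match this up to $O(\log n)$ with a scheme for all real signals that has an efficient decoder (Theorem 1).

### 1.2. Support Recovery without Errors

**Existing work:** The monotone encodings of Alon & Hod (2009) give $O(k\log(n/k))$ measurements if the degree may be as large as $2k$. For bounded $d\ge2$, we know of no earlier bounds beyond $O(k^2\log n)$ and the counting bound $\Omega(k\log(n/k))$.

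**Our Results:** Let $k^2\le n\le k^{O(1)}$. No bounded degree allows $k^{1+o(1)}$ measurements, but the optimal exponent of $k$ tends to $1$ as the degree grows (Theorems 2 and 3). For $d=2$, the exponent lies between $\varphi$ and $5/3$ (Theorems 1 and 4). Theorem 4 also shows that the quadratic tradeoff $k^{3/2}e^{1/2}$ fails when $e$ is polynomially smaller than $k^{1/3}$.

**Notation:** Logarithms are to base 2, and $2\le k\le n$. We write $S+v$ for $S\cup\{v\}$, $S-v$ for $S\setminus\{v\}$, and $\mathbf 1_v$ for the $v$-th basis vector. Constants in $O_d(\cdot)$ depend only on $d$. As in the works above, $\operatorname{sign}(0)=0$. Such a sign can be obtained from two binary comparisons.

## 2. Related Work

Lower bounds for UFFs are due to D'yachkov & Rykov (1982); see also Füredi (1996). In linear 1-bit CS, the factor $k^2$ can be avoided by accepting an approximate support or a superset (Flodin et al., 2019; Matsumoto et al., 2022). We require the exact support.

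Signs of quadratic measurements have been studied for approximate recovery, both in one-bit phase retrieval (Mroueh & Rosasco, 2013) and for low-rank bisparse matrices (Foucart & Jacques, 2019). Generalized group testing (Cheng et al., 2021) allows tests that depend on the number of defectives in a pool. The tests arising here are monotone DNF formulas of bounded width.

The closest work is on monotone encodings of sets (Moran et al., 2009; Alon & Hod, 2009). We take from it the idea of spending a later block of measurements only on elements that an earlier block fails to identify. Our constructions carry this out with bounded degree.

## 3. Support Recovery

**Problem statement:** Design polynomials $P_1,\dots,P_m$ of degree at most $d$ such that, whenever $\|\boldsymbol x^*\|_0\le k$, the set $S^*=\operatorname{supp}(\boldsymbol x^*)$ can be found from any string that differs from (1) in at most $e$ positions. We call such a scheme *$(k,e)$-universal*.

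All proofs are in the supplementary material following the references.

### 3.1. Support Recovery using Two Blocks

#### 3.1.1. Expander Background

Let $\pi_1,\dots,\pi_H:\Omega\to[B]$ be functions on a finite set with $|\Omega|\ge2$. The $HB$ sets $\pi_i^{-1}(\beta)$, indexed by $(i,\beta)$, are called *buckets*. The *collisions* of $D\subseteq\Omega$ are

$$\partial D=\{(v,i):v\in D,\ \pi_i(u)=\pi_i(v)\text{ for some }u\in D-v\}.$$

The following is the usual probabilistic construction of an expander.

**Lemma 1.** *Let the $\pi_i$ be independent uniformly random functions, and let $\lambda\ge\max\{6HK/B,\,3\log|\Omega|\}$. With probability at least $2/3$, we have $|\partial D|\le2\lambda|D|$ for all $D$ with $|D|\le K$.*

#### 3.1.2. Sensing Polynomials

Fix $d\ge2$ and $0\le e\le k\log n$. Put $h=d-1$ and

$$\bar e=\max\{e,\ k^{\frac{d-1}{2d-1}}\log n\},\qquad \rho=\frac{k\log n}{\bar e},\qquad \alpha=\frac{\rho^{-1/d}}{48h},$$

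$$N=\lceil24\bar e\rceil,\qquad B=\lceil2k/\alpha\rceil,\qquad \Phi=2^d(12kN\alpha^h+8k\log n).$$

Take $hN$ functions $[n]\to[B]$, arranged in $N$ groups of $h$. A pair $(v,i)\in[n]\times[N]$ is *blocked by $S$* if each of the $h$ buckets of $v$ in group $i$ meets $S-v$. Let

$$F(S)=\{(v,i):v\in S,\ (v,i)\text{ is blocked by }S\}.$$

Next put $p=1/(2\Phi+2N)$ and $M=\lceil512(k\log n+e)/(pN)\rceil$, and take sets $T_1,\dots,T_M\subseteq[n]\times[N]$. For $S\subseteq D$, let $J(D,S,v)$ consist of those $j$ for which $T_j$ contains a pair $(v,i)$ blocked by $S$ and contains no pair $(u,i')\in F(D)$ with $u\ne v$.

**Lemma 2.** *The functions and the sets $T_j$ can be chosen so that, for every $D\subseteq[n]$ with $|D|\le2k$:*

*(a) $|\partial D|\le N|D|/4$;*

*(b) $|F(D)|\le\Phi$;*

*(c) if $S\subseteq D$ blocks at least $N/2$ pairs $(v,i)$ with a given $v$, then $|J(D,S,v)|\ge k+2e+1$.*

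**Construction of the measurements:** The first block has one polynomial for each bucket, the sum of $x_u^2$ over that bucket.

The second block has polynomials $Q_1,\dots,Q_M$. The monomials of $Q_j$ are all products $x_vx_{u_1}\cdots x_{u_h}$ such that, for some $(v,i)\in T_j$, each $u_l\ne v$ lies in the $l$-th bucket of $v$ in group $i$. Therefore

$$Q_j\text{ has a monomial with all its variables in }S\iff T_j\cap F(S)\ne\emptyset.\tag{2}$$

Gopi et al. use random coefficients to avoid cancellation for one fixed signal. We need the following version, which holds for all signals at once.

**Lemma 3.** *For almost every choice of coefficients of the $Q_j$, the following holds. For every $\boldsymbol x$, with support $S$, at most $|S|$ of the indices $j$ with $T_j\cap F(S)\neq\emptyset$ satisfy $Q_j(\boldsymbol x)=0$.*

We fix such coefficients.

**Support Recovery Algorithm:** The first block gives a short list of candidates, which are then examined one at a time. A candidate that is blocked in few groups must belong to the support. Any other candidate is decided by the second block.

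**Algorithm 1** Two-block Support Recovery

**input** the buckets, the sets $T_j$, and the reported signs

1. $D\leftarrow\{v:\text{at most }e\text{ buckets of }v\text{ are reported zero}\}$
2. $U\leftarrow D$, $\widehat S\leftarrow\emptyset$
3. **while** $U\ne\emptyset$ **do**
   - Choose $v\in U$ such that at most $N/4$ of its buckets meet $U-v$.
   - $I\leftarrow\{i:(v,i)\text{ is blocked by }\widehat S\}$
   - **if** $|I|<N/2$, or more than $e$ of the $Q_j$ with $j\in J(D,\widehat S,v)$ are reported non-zero, **then** $\widehat S\leftarrow\widehat S+v$
   - $U\leftarrow U-v$

**output** $\widehat S$

**Theorem 1.** *Let $d\ge2$ and $0\le e\le k\log n$. The scheme above has degree at most $d$ and uses*

$$m=O_d\big(k^{1+1/d}\,\bar e^{\,1-1/d}\log^{1/d}n\big)$$

*measurements. For every $k$-sparse $\boldsymbol x^*\in\mathbb R^n$ and any corruption of at most $e$ signs, Algorithm 1 returns $S^*$ in time polynomial in $n$ and $m$.*

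#### 3.1.3. Discussion

For $d=2$ and $e\le k^{1/3}\log n$, the bound is $O(k^{5/3}\log n)$. All measurements are then quadratic forms, so this is a linear 1-bit CS scheme for the matrices $\boldsymbol x^*\boldsymbol x^{*\top}$. The forms are general symmetric matrices, and we do not claim the bound for the low-rank forms used in phase retrieval. Like the UFF scheme, the construction relies on observing exact zeros.

### 3.2. Support Recovery using Iterated Collisions

Repeating the collision step gives fewer measurements at higher degree. Fix $r\ge1$. In this section let $\lambda=\lceil C_r\log n\rceil$, where $C_r$ is a large constant, and let $N=\lceil8\lambda k^{1/r}\rceil$. Put $\Omega_s=[n]\times[N]^s$ and $K_s=2k(2\lambda)^s$.

For each $0\le s<r$, Lemma 1 gives functions $\pi_{s,1},\dots,\pi_{s,N}:\Omega_s\to[NK_s]$ whose collisions satisfy $|\partial_sD|\le2\lambda|D|$ for $|D|\le K_s$. Define $p_u=x_u^2$ for $u\in\Omega_0$, and recursively

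$$p_{(u,i)}=p_u\sum_{u'\ne u:\ \pi_{s,i}(u')=\pi_{s,i}(u)}p_{u'}\qquad(u,u'\in\Omega_s).$$

For every $s<r$ and every bucket in $\Omega_s$, measure the sum of $p_u$ over the bucket.

**Theorem 2.** *This scheme is $(k,0)$-universal, has degree at most $2^r$, and uses $O_r(k^{1+2/r}\log^{r+1}n)$ measurements.*

## 4. Lower Bounds

**Problem statement:** Bound $m$ from below for arbitrary polynomials of degree at most $d$. Constant terms are allowed, and the scheme need only work for non-negative signals. Throughout, $E=2e+1$.

### 4.1. Background

A *term* of $P_j$ is the set of variable indices of one of its non-zero monomials. Let

$$f(S)=\{j:P_j\text{ has a term contained in }S\}.$$

The next lemma extends the perturbation argument of Acharya et al. (2017). For linear forms and $e=0$, it says that the sets $f(\{v\})$ form a UFF.

**Lemma 4.** *If a scheme is $(k,e)$-universal for non-negative signals, then $|f(S+v)\setminus f(S)|\ge E$ whenever $|S|<k$ and $v\notin S$. In particular, $m\ge kE$.*

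We will try to violate this condition by enlarging $S$ until it covers the measurements that detect $v$. For $d\ge2$, each added element may form new terms with $v$, and so create more measurements to cover. The next lemma limits how many can arise.

Suppose $j\notin f(W)$. A *$j$-completion* of $W$ is an inclusion-minimal set $U$ with $j\in f(W\cup U)$. If $j\in f(W)$, then $W$ has no $j$-completions.

**Lemma 5.** *Let $W$ contain each $u$ independently with probability $q_u$. For every $j$ and $s\ge1$,*

$$\mathbb E\sum_{U}\ \prod_{u\in U}q_u\le\binom ds,$$

*where $U$ ranges over the $j$-completions of $W$ of size $s$.*

This is related to the bound on minterms of closed monotone functions in Rossman (2014). Its proof is an encoding argument of the kind used by Alweiss et al. (2021).

### 4.2. Measurements of Any Degree

**Theorem 3.** *Let $d\ge1$, $e\ge0$ and $n\ge k^2$. Every scheme of degree at most $d$ that is $(k,e)$-universal for non-negative signals has*

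$$m\ge\frac1{288\,d}\,k^{1+1/d}(2e+1)^{1-1/d}.$$

Fix $d\ge2$ and let $n\ge k^2$. If $k^{(d-1)/(2d-1)}\le e\le k$, then $\bar e\le e\log n$, so Theorems 1 and 3 agree up to $O_d(\log n)$. When $\bar e=e$, they agree up to $O_d(\log^{1/d}n)$.

### 4.3. Quadratic Measurements with Few Errors

Theorem 3 draws all covering elements from one pool. Using a chain of pools, and always drawing from the smallest possible one, gives a better bound when $e$ is small.

**Theorem 4.** *Let $e\ge0$, $n\ge k^2$ and $\varphi=(1+\sqrt5)/2$. Every scheme of degree at most $2$ that is $(k,e)$-universal for non-negative signals has*

$$m\ge\frac{c}{\log^3k}\max\big\{k^{\varphi},\ k^{8/5}(2e+1)^{1/5}\big\},$$

*where $c>0$ is an absolute constant.*

**Remarks:** The ratio of $k^{8/5}E^{1/5}$ to $k^{3/2}E^{1/2}$ is $(k/E^3)^{1/10}$. So for $d=2$, the bound of Theorem 3 cannot be attained when $e\le k^{1/3-\delta}$, for fixed $\delta>0$ and large $k$. We do not determine the optimal exponent in that range.

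**Other low-rank signals:** The saving of Theorem 1 disappears at rank two. Suppose symmetric matrices $A_j$ determine, from the signs of $\langle A_j,X\rangle$, the set of non-zero rows of every positive semidefinite $X$ with rank at most two and at most $k$ non-zero rows. Let $|S|<k$ and $v\notin S$. Compare $\boldsymbol x\boldsymbol x^\top$ with $\boldsymbol x\boldsymbol x^\top+\eta\mathbf 1_v\mathbf 1_v^\top$, where $\boldsymbol x$ is generic on $S$ and $\eta>0$ is small. A matrix that separates them vanishes on $S\times S$ and has $(A_j)_{vv}\ne0$. Hence the sets $\{j:(A_j)_{vv}\ne0\}$ form a $(k-1)$-UFF.

# Supplementary Material

We use two Chernoff bounds (Mitzenmacher & Upfal, 2005, Chapter 4). If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr[X\ge s]\le2^{-s}$ for $s\ge6\mu$, and $\Pr[X\le\mu/2]\le\exp(-\mu/8)$.

## A. Proofs for Section 3

### A.1. Proof of Lemma 1

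Fix a non-empty $D$ with $|D|\le K$. Reveal the values $\pi_i(v)$, $v\in D$, one at a time. Call a value a *repeat* if its bucket is already occupied. A bucket with $c\ge2$ elements of $D$ contributes $c$ collisions and $c-1$ repeats. So $|\partial D|$ is at most twice the number of repeats.

Each value is a repeat with conditional probability at most $K/B$. The number of repeats is therefore dominated by a binomial variable of mean at most $\lambda|D|/6$. It reaches $\lambda|D|$ with probability at most $|\Omega|^{-3|D|}$. Summing over $D$ gives at most $\sum_{s\ge1}|\Omega|^{-2s}\le1/3$. ∎

### A.2. Proof of Lemma 2

Choose the functions at random. Since $\rho\ge1$ and $\bar e\ge\log n$, Lemma 1 applies with $H=hN$, $K=2k$ and $\lambda=N/8$. Thus (a) holds with probability at least $2/3$.

For (b), let $D_1,D_2$ be disjoint sets of total size at most $2k$. There are at most $(2n+1)^{2k}\le n^{6k}$ such pairs. Let $X(D_1,D_2)$ count the pairs $(v,i)$ with $v\in D_1$ that are blocked by $D_2$. Given the function values on $D_2$, this is a sum of at most $2kN$ independent indicators, each of mean at most $\alpha^h$. Hence

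$$\Pr[X(D_1,D_2)\ge2^{-d}\Phi]\le n^{-8k}.$$

With probability at least $3/4$, all these counts are less than $2^{-d}\Phi$. Fix functions for which this and (a) both hold.

Now split a given $D$ uniformly at random into $D_1,D_2$. A pair $(v,i)\in F(D)$ is blocked by some set of at most $h$ elements of $D-v$, so it is counted with probability at least $2^{-d}$. Taking expectations gives (b).

For (c), put each pair in each $T_j$ independently with probability $p$. Fix $D,S,v$ as in (c). The two conditions defining $J(D,S,v)$ concern disjoint sets of pairs. So each $j$ belongs to it, independently, with probability at least

$$\big(1-(1-p)^{N/2}\big)(1-p\Phi)\ge\frac{pN}4\cdot\frac12.$$

Its expected size is therefore at least $64(k\log n+e)$. Except with probability $n^{-8k}$, its size exceeds $32(k\log n+e)\ge k+2e+1$. There are at most $n^{7k}$ triples $(D,S,v)$, so some choice of the $T_j$ works for all of them. ∎

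### A.3. Proof of Lemma 3

Fix $S$ and a set $J$ of $|S|+1$ indices with $T_j\cap F(S)\ne\emptyset$. By (2), we may select in each $Q_j$, $j\in J$, a monomial with all its variables in $S$. Fix all other coefficients.

The selected monomials do not vanish on vectors with support exactly $S$. So the equations $Q_j(\boldsymbol x)=0$, $j\in J$, express the $|S|+1$ selected coefficients as a smooth function of $\boldsymbol x\in(\mathbb R\setminus\{0\})^S$. The image of this function has measure zero in $\mathbb R^{|S|+1}$. Fubini's theorem and a finite union over $S$ and $J$ complete the proof. ∎

### A.4. Proof of Theorem 1

**The list is short.** A first-block measurement is non-zero exactly when its bucket meets $S^*$. Hence $S^*\subseteq D$. A bucket that misses $S^*$ is either reported zero or corrupted, so

$$\text{each }v\in D\text{ has at most }2e\text{ buckets that miss }S^*.\tag{3}$$

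Suppose $D$ has a subset of size $2k$. By Lemma 2(a), this subset meets at least $2k(hN-N/4)$ buckets. By (3), it meets at most $khN+4ke$. Together these give $N\le8e$, which is false. So $|D|<2k$.

**Each decision is correct.** Lemma 2(a), applied to $U$, shows that the loop can always choose $v$. We prove by induction that $\widehat S=S^*\setminus U$. This holds initially.

Suppose $|I|<N/2$. Then more than $N/4$ groups lie outside $I$ and have no bucket of $v$ meeting $U-v$. Each such group has a bucket of $v$ that misses $(\widehat S\cup U)-v$, and hence misses $S^*-v$. Since $N/4>2e$, (3) forces $v\in S^*$.

Suppose $|I|\ge N/2$, and let $J=J(D,\widehat S,v)$. Then $|J|\ge k+2e+1$ by Lemma 2(c).

- If $v\notin S^*$, then $F(S^*)$ is a subset of $F(D)$ with no pair of the form $(v,i)$. So $T_j\cap F(S^*)=\emptyset$ for all $j\in J$. By (2), these measurements are zero, and at most $e$ of them are reported non-zero.
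- If $v\in S^*$, then $(v,i)\in F(S^*)$ for all $i\in I$. So $T_j$ meets $F(S^*)$ for all $j\in J$. By Lemma 3, at least $2e+1$ of these measurements are non-zero, and more than $e$ are reported non-zero.

Thus the output is $S^*$. All sets used by the algorithm can be computed directly from the buckets and the $T_j$ in polynomial time.

**Number of measurements.** The first block has $hNB=O_d(k\bar e\rho^{1/d})$ measurements. Since $e\le k\log n=\rho\bar e$, the second has

$$M=O_d\big((k\alpha^{d-1}+\rho)\rho\bar e\big)=O_d\big(k\bar e\rho^{1/d}+\rho^2\bar e\big).$$

The definition of $\bar e$ gives $\rho\le k^{d/(2d-1)}$, that is, $\rho^2\le k\rho^{1/d}$. So $m=O_d(k\bar e\rho^{1/d})$, as claimed. ∎

### A.5. Proof of Theorem 2

We have $|\Omega_s|\le n^2(9\lambda)^r$, so Lemma 1 applies when $C_r$ is large enough. The number of measurements is $\sum_{s<r}N^2K_s=O_r(k^{1+2/r}\log^{r+1}n)$. For $u\in\Omega_s$, the degree of $p_u$ is at most $2^{s+1}$.

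For a support $S$ of size at most $k$, put $S_0=S$ and $S_{s+1}=\partial_sS_s$. By induction, $|S_s|\le k(2\lambda)^s$ for $s\le r$. Also by induction, for $u\in\Omega_s$ the value $p_u(\boldsymbol x)$ is non-negative, and it is positive exactly when $u\in S_s$. So the signs reveal which buckets meet $S_s$, for each $s<r$.

Suppose two supports $S\ne T$ give the same signs, and let $\Delta_s=S_s\triangle T_s$. Then $|\Delta_s|\le K_s$. For $s<r$, take $(u,i)\in(\Delta_s\times[N])\setminus\partial_s\Delta_s$, say with $u\in S_s\setminus T_s$. The $i$-th bucket of $u$ must contain some $u'\in T_s$. Since $u'\ne u$, we have $u'\notin\Delta_s$, and so $u'\in S_s$. Hence $(u,i)\in S_{s+1}\setminus T_{s+1}$.

It follows that $|\Delta_{s+1}|\ge(N-2\lambda)|\Delta_s|$. Therefore $|\Delta_r|\ge(6\lambda)^rk>K_r$, a contradiction. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 4

The indices in $f(S)$ are those for which $P_j$ is not identically zero on $\mathbb R^S$. So there is an $\boldsymbol x$, positive on $S$ and zero elsewhere, with $P_j(\boldsymbol x)\ne0$ for all $j\in f(S)$.

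Let $\boldsymbol y=\boldsymbol x+\eta\mathbf 1_v$ with $\eta>0$ small. The signs for $\boldsymbol x$ and $\boldsymbol y$ agree on $f(S)$ by continuity, and both are zero outside $f(S+v)$. The supports differ, so the two sign strings must differ in at least $2e+1$ positions. This proves the first claim. Adding $k$ elements one at a time gives $m\ge kE$. ∎

### B.2. Proof of Lemma 5

Let $U$ be a $j$-completion of $Y$ of size $s$, and put $X=Y\cup U$. The sets $U$ and $Y$ are disjoint, so

$$\Pr[W=Y]\prod_{u\in U}q_u=\Pr[W=X]\prod_{u\in U}(1-q_u)\le\Pr[W=X].$$

By minimality, $j\notin f(X-u)$ for every $u\in U$. Thus $U$ lies in every term of $P_j$ contained in $X$. At least one such term exists, and it has at most $d$ elements. Hence each $X$ arises from at most $\binom ds$ pairs $(Y,U)$. Summing over $X$ proves the lemma. ∎

### B.3. Proof of Theorem 3

Let $t=\lfloor8dm/E\rfloor+1$. Since $m\ge kE$, we have $8k<t\le9dm/E$. If $t>n$, then $m\ge k^2E/(8d)$ and we are done.

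Otherwise let $V=[t]$. Let $W\subseteq V$ contain each element independently with probability $q=k/(8t)$, and let $v$ be an independent uniform element of $V$. Let $Z$ be the set of $j$ for which $W$ has a $j$-completion $U$ with $v\in U\subseteq V$. Lemma 5 gives

$$\mathbb E|Z|\le\frac mt\sum_{s=1}^d s\binom dsq^{-s}=\frac{dm}{tq}\Big(1+\frac1q\Big)^{d-1}\le\frac E{16}\Big(\frac{16t}k\Big)^d.$$

Each $j$ belongs to $f(V)\setminus f(V-v)$ for at most $d$ choices of $v$, so this set has expected size less than $E/8$. Also $\mathbb E|W|=k/8$ and $\Pr[v\in W]\le1/8$. By Markov's inequality, the conditions

$$v\notin W,\qquad |W|\le\frac k2,\qquad |f(V)\setminus f(V-v)|<E,\qquad |Z|\le\frac E4\Big(\frac{16t}k\Big)^d$$

fail with probabilities at most $\frac18,\frac14,\frac18,\frac14$ respectively. Fix an outcome where all four hold.

Start with $S=W$. While some $j\in f(V-v)$ lies in $f(S+v)\setminus f(S)$, add to $S$ a term of $P_j$ contained in $V-v$. Each index is handled at most once.

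Every handled index lies in $Z$. Indeed, at that moment $(S\setminus W)+v$ contains a $j$-completion of $W$, and this completion contains $v$ because $j\notin f(S)$.

At the end, $f(S+v)\setminus f(S)$ is contained in $f(V)\setminus f(V-v)$, which has fewer than $E$ elements. Lemma 4 forces $|S|\ge k$. Hence $d|Z|\ge k/2$, which gives $(16t/k)^d\ge2k/(dE)$. Using $(2/d)^{1/d}\ge1/2$, we obtain

$$\frac{9dm}E\ge t\ge\frac k{32}\Big(\frac kE\Big)^{1/d}.$$

This is the claimed bound. ∎

### B.4. Proof of Theorem 4

Put $\ell=\log k$ and $t=16m/E\ge16k$. If $t>k^2/(64\ell)$, then $m>k^2E/(1024\ell)$ and we are done.

Otherwise let $L$ be the least integer with $2^{-L}t\le k/(64\ell)$. Then $1\le L\le2\ell$. For $0\le i\le L$, set

$$t_i=2^{i-L}t,\qquad g_i=m/t_i.$$

Thus $g_{i-1}=2g_i$, $g_L=E/16$, and $64E\le g_0\le128\ell m/k$.

**Step 1: the pools.** For each $i<L$, build a set $G_i$ greedily, starting from the empty set. While some set is a term of more than $g_i$ polynomials $P_j$ with $j\notin f(G_i)$, add it to $G_i$. Each addition enlarges $f(G_i)$ by more than $g_i$. So $|G_i|\le2t_i$, and at the end

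$$\text{each set is a term of at most }g_i\text{ polynomials }P_j\text{ with }j\notin f(G_i).\tag{4}$$

Define weights

$$w(u)=\frac1n+\sum_{i<L}\frac{\mathbb 1[u\in G_i]}{t_i}.$$

Their sum is at most $1+2L\le5\ell$. Draw independent uniform variables $\xi_u\in[0,1]$, and let $W_i=\{u:\xi_u\le t_iw(u)\}$. The sets $W_0\subseteq\dots\subseteq W_L$ are nested, $G_i\subseteq W_i$ for $i<L$, and $\mathbb E|W_i|\le5\ell t_i$. Let $v$ be an independent uniform element of $[n]$.

**Step 2: counting completions.** For $i\le l$, let $Z_{i,l}$ be the set of $j$ for which $W_i$ has a $j$-completion $U$ with $v\in U\subseteq W_l+v$. Note that $Z_{L,L}=f(W_L+v)\setminus f(W_L)$.

Write $q_u=\min\{1,t_iw(u)\}$ and condition on $W_i$. For $u\notin W_i$ we have $q_u=t_iw(u)$, and so

$$\Pr[v=u]\le q_u/t_i,\qquad \Pr[u\in W_l\mid W_i]\le q_u\,t_l/t_i.$$

A completion $\{u\}$ therefore qualifies with probability at most $q_u/t_i$. A completion $\{u,u'\}$ qualifies with probability at most $2q_uq_{u'}t_l/t_i^2$. By Lemma 5,

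$$\mathbb E|Z_{i,l}|\le m\Big(\frac2{t_i}+\frac{2t_l}{t_i^2}\Big)\le\frac{4g_i^2}{g_l}.$$

Put $\Gamma=64L^2$, and consider the conditions

$$v\notin W_L,\qquad |W_0|\le\frac k2,\qquad |Z_{L,L}|<E,\qquad |Z_{i-1,l}|\le\frac{\Gamma g_i^2}{g_l}\quad(1\le i\le l\le L).$$

By Markov's inequality, they fail with probabilities at most $\frac18,\frac14,\frac14,\frac14$ respectively. The first estimate uses $5\ell t/n\le5/64$, and the last uses a union bound over at most $L^2$ pairs. Fix an outcome where all four hold.

**Step 3: covering.** Start with $S=W_0$. While some $j\in f(W_L)$ lies in $f(S+v)\setminus f(S)$, let $i$ be least with $j\in f(S\cup W_i)$, and add to $S$ a term of $P_j$ contained in $S\cup W_i$. Call this a step of *level* $i$. We have $i\ge1$, and the step adds at most two elements, all from $W_i$. Each index is handled at most once.

Let $y_i$ be the number of steps of level $i$, and put $Y_l=\sum_{i>l}y_i$. The final set $S$ satisfies $|S\setminus W_l|\le2Y_l$ and $f(S+v)\setminus f(S)\subseteq Z_{L,L}$. Lemma 4 forces $|S|\ge k$, so

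$$Y_0\ge k/4.\tag{5}$$

**Step 4: a recurrence.** Let $1\le i\le l\le L$, and consider a step of level $i$ that handles $j$. At that moment $j\notin f(S\cup W_{i-1})$, and $P_j$ has a term $U$ with $v\in U\subseteq S+v$. There are two cases.

- If $U\subseteq W_l+v$, then $U$ contains a $j$-completion of $W_{i-1}$, and this completion contains $v$. So $j\in Z_{i-1,l}$.
- Otherwise $U=\{v,u\}$ with $u\in S\setminus W_l$. Since $j\notin f(G_{i-1})$, (4) shows that each such $u$ accounts for at most $g_{i-1}=2g_i$ indices $j$.

Hence $y_i\le\Gamma g_i^2/g_l+4g_iY_l$. Sum this over $a<i\le l$, add $Y_l$, and use $16g_a\ge1$. This gives

$$Y_a\le\frac{\Gamma g_a^2}{g_l}+20\,g_aY_l\qquad(0\le a<l\le L).\tag{6}$$

**Step 5: solving the recurrence.** Given $a<L$ and $0<\gamma<g_a$, let $l(\gamma)$ be the least $l$ with $g_l\le\gamma$, or $L$ if there is none. For $l=l(\gamma)$ we have $l>a$ and $g_l\ge\gamma/2$. Moreover, either $g_l\le\gamma$ or $Y_l=0$.

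We show by downward induction that $Y_a\le160\,\Gamma g_a^\varphi$. This is clear for $a=L$. For $a<L$, take $\gamma=g_a^{2-\varphi}/40$, which is less than $g_a$ because $g_a\ge1/16$. Apply (6) with $l=l(\gamma)$. Since $1+(2-\varphi)\varphi=\varphi$,

$$Y_a\le80\,\Gamma g_a^\varphi+20\,g_a\cdot160\,\Gamma\gamma^\varphi\le160\,\Gamma g_a^\varphi.$$

Now (5) gives $g_0\ge(k/(640\Gamma))^{1/\varphi}$. We have $m\ge kg_0/(128\ell)$, $\Gamma\le256\ell^2$ and $1+1/\varphi=\varphi$. Therefore $m=\Omega(k^\varphi/\ell^3)$.

For the second bound, (6) and $Y_L=0$ give $Y_l\le16\Gamma g_l^2/E$ for every $l$. Take $\gamma=(g_0E)^{1/3}$, which is less than $g_0$. Applying (6) with $a=0$ and $l=l(\gamma)$ gives

$$\frac k4\le Y_0\le\frac{2\Gamma g_0^2}\gamma+\frac{320\,\Gamma g_0\gamma^2}E=322\,\Gamma g_0^{5/3}E^{-1/3}.$$

Hence $m=\Omega(k^{8/5}E^{1/5}/\ell^3)$. ∎
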